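\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\bf A Short Proof of Identification and Neyman Orthogonality in Difference-in-Differences Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{HO} give eight doubly robust expressions for dynamic, direct, and indirect effects on the treated, with discrete treatments and mediators. Under conditional parallel trends, no anticipation, common support, and exogenous covariates, these expressions identify their targets and are Neyman orthogonal. We derive all eight results from one identity, without differentiating any weight. Six of the expressions reduce to a single weight times a single residual, and the other two are assembled from this building block by a product rule. The proof covers repeated cross sections and panel data. It applies along nuisance directions in which the terms of the score are integrable, and it does not need propensity scores to be bounded away from zero.
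\end{abstract}

\noindent{\it Keywords:} Difference-in-differences, mediation, Neyman orthogonality, double robustness, balancing weights.

\section{Introduction}

Difference-in-differences (DiD) recovers the counterfactual outcome of a treated group by adding the trend of a comparison group to the treated group's own baseline. When the treatment acts partly through a mediator, different choices of groups and conditioning variables yield different counterfactuals, and hence direct and indirect effects. To adjust for covariates by double machine learning \citep{DML}, one needs a score for each counterfactual that has the right mean and is Neyman orthogonal, meaning that its mean has no first-order response to errors in the nuisance functions.

\citet{HO}, henceforth HO, supply such scores. Their main result is their Proposition~1, on dynamic and controlled direct effects in repeated cross sections, together with its companions for natural effects (Propositions~2--4) and panel data (Propositions~5--8). They prove orthogonality by computing six Gateaux derivatives, with 36 terms in total, and showing that these terms vanish or cancel. Two further cases are left to analogy.

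This paper replaces those calculations by one identity. The score of Proposition~1 has seven nuisance functions, but it factors as $\alpha(Y_T-\gamma)$, where $\alpha$ is a signed weight and $\gamma$ is additive in group and period given the covariates. Moving the nuisance functions a distance $r$ from the truth changes $\gamma$ by $rh$, with $h$ again additive, and changes the mean score by exactly $-rE[\alpha^r h]$, where $\alpha^r$ is the perturbed weight. The true weight takes a double difference and therefore annihilates $h$. Since the factor $r$ is already explicit, the weight only has to be continuous in $r$. Five further propositions follow by changing the groups, the conditioning variables, or the sampling scheme. The two remaining scores are nonlinear in the regression functions. We write them in terms of $bA+aB-Iab$, where $A$ and $B$ are instances of the same building block, after which one line of algebra replaces each ten-term derivative.

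We keep the identifying assumptions of HO, in the form in which their derivations use them, as well as their numbering. HO interchange derivatives and expectations without stating conditions, so we spell out an integrability condition that justifies passing to the limit. We do not treat their informal discussions of kernel weights and asymptotic normality, which are not part of the eight propositions.

Our argument draws on the literature on doubly robust (DR) estimation that began with \citet{RRZ}. The identification steps are the usual conditional DiD ones \citep{Abadie}, as in HO. For panel data, the weight-times-residual form appears in \citet{SZ} and \citet{Chang}, and \citet[Lemma~2]{NLR} deduce orthogonality from its exact bias, an instance of the mixed bias property of \citet{RSR}. For the two-group panel score alone, our argument is essentially this known one. For repeated cross sections with changing composition, \citet{Zimmert} and \citet{SX} obtain the four-cell score. They write it with one correction per comparison cell and assume propensity scores bounded away from zero. The idea that signed weights remove additive group and time effects is found in \citet{LNW}, \citet{AI}, and \citet{Lip}. We use it to merge the cell-by-cell corrections into one term, so that both sampling schemes have the same proof.

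For nonlinear functionals of several regressions, the general method is to linearize in each regression and attach a Riesz representer to each \citep[Section~5]{Riesz}. Our treatment instead follows the product rule for influence functions \citep[Section~3.4.3]{Kennedy}, applied to entire DiD scores conditional on covariates. It needs no linearization, no square-integrable weights, and no second-order bound on the bias. Such a bound can in fact fail under HO's assumptions (Appendix~\ref{app:panel}). Related mediation scores under other identifying assumptions are derived by \citet{Deng}. What we add to these ideas are the two factorizations, \eqref{eq:C} and \eqref{eq:H} below, which reduce HO's results to a single calculation. None of the cited results is used in the proofs.

Section~\ref{sec:dyn} introduces the building block and treats dynamic and controlled direct effects. Section~\ref{sec:nat} turns to natural effects, Section~\ref{sec:panel} to panel data, and Section~\ref{sec:conc} sums up. Appendices~\ref{app:rc} and~\ref{app:panel} contain the proofs. Appendix~\ref{app:ate} covers HO's supplementary results for the total population, which need one more assumption than they state.

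\section{Dynamic and controlled direct effects in repeated cross sections}\label{sec:dyn}

Let $D$ be a discrete treatment, $M$ a discrete mediator, $X$ the covariates, and $T\in\{0,1\}$ the period in which a unit is sampled. Potential mediators $M(d)$ and potential outcomes $Y_t(d,m)$ satisfy $M=M(D)$ and $Y_t=Y_t(D,M)$. We observe $(Y_T,D,M,X,T)$. As in HO, we maintain the \emph{sampling condition} that, given $(D,X)$, the period $T$ is independent of the collection of potential outcomes and potential mediators. All outcomes whose means are taken are integrable, and target populations have positive probability.

For $(d,m)\ne(d',m')$, the first parameter of interest is
\[
\Delta=E[Y_1(d,m)-Y_1(d',m')\mid D=d,M=m,T=1].
\]

\begin{assumption}\label{a1}{\bf (Parallel trends across treatment--mediator groups):}\\
$E[Y_1(d',m')-Y_0(d',m')\mid D=d,M=m,X]$\\
$=E[Y_1(d',m')-Y_0(d',m')\mid D=d',M=m',X]$.
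\end{assumption}

\begin{assumption}\label{a2}{\bf (No anticipation in the outcome):}\\
$E[Y_0(d,m)-Y_0(d',m')\mid D=d,M=m,X]=0$.
\end{assumption}

\begin{assumption}\label{a3}{\bf (Common support):}\\
Almost surely, if $(D,M,T)=(d,m,1)$ has positive probability given $X$, then so do $(d,m,0)$, $(d',m',1)$, and $(d',m',0)$.
\end{assumption}

\begin{assumption}\label{a4}{\bf (Exogenous covariates):}\\
Interventions on $D$ and $M$ leave $X$ unchanged.
\end{assumption}

Assumption~\ref{a4} lets us condition on the same $X$ in factual and counterfactual statements, and it plays no other role.

\paragraph{The building block.}
A \emph{design} consists of disjoint groups $G_1$ and $G_0$, conditioning variables $Z$, and outcomes $V_0$ and $V_1$. In this section,
\begin{equation}\label{eq:design1}
G_1=\{D=d,M=m\},\quad G_0=\{D=d',M=m'\},\quad Z=X,\quad V_t=Y_t.
\end{equation}
For any design, put $V=V_T$ and $I_{gt}=\ind{G_g,T=t}$. Let $I=I_{11}$ indicate the target cell, and let $P=E[I]$. The nuisance vector $\eta$ consists of functions $p_{gt}$ and $\mu_{gt}$ of $Z$, whose true values carry the superscript $0$:
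\[
p^0_{gt}=E[I_{gt}\mid Z],\qquad \mu^0_{gt}=E[V_t\mid G_g,Z]=E[V\mid G_g,T=t,Z].
\]
The last equality holds in all our designs by the sampling condition. Where a cell has conditional probability zero, any finite version of its regression may be used. We say that \emph{overlap holds} at a value of $Z$ if $p_{11}^0=0$ or all four $p^0_{gt}$ are positive there. Define
\begin{align*}
c&=\mu_{10}+\mu_{01}-\mu_{00},\\
\gamma&=Ic+I_{10}\mu_{10}+I_{01}\mu_{01}+I_{00}\mu_{00},\\
\alpha&=I-I_{10}\frac{p_{11}}{p_{10}}-I_{01}\frac{p_{11}}{p_{01}}+I_{00}\frac{p_{11}}{p_{00}},
\end{align*}
where each ratio is evaluated only on its own cell. The \emph{DiD score} of the design is
\begin{align}\label{eq:C}
C&=IV_1-\alpha(V-\gamma)\\
&=Ic+p_{11}\left\{\frac{I_{10}(V-\mu_{10})}{p_{10}}+\frac{I_{01}(V-\mu_{01})}{p_{01}}-\frac{I_{00}(V-\mu_{00})}{p_{00}}\right\}.\notag
\end{align}
The second line is the form used by HO, and the first is the one we work with.

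\paragraph{Identification.}
Suppose that overlap holds almost surely. Let $V_t^*$ be counterfactual outcomes that equal $V_t$ on $G_0$. Suppose also that, given $Z$, the mean of $V_1^*-V_0^*$ is the same in both groups, and $V_0^*$ has the same mean as $V_0$ in $G_1$. Then, wherever $p_{11}^0>0$,
\begin{equation}\label{eq:id}
E[V_1^*\mid G_1,Z]=E[V_0^*\mid G_1,Z]+E[V_1^*-V_0^*\mid G_0,Z]=c^0 .
\end{equation}
By the sampling condition, it follows that
\begin{equation}\label{eq:idavg}
E[V_1^*\mid I=1]=E[Ic^0]/P.
\end{equation}
In design \eqref{eq:design1} with $V_t^*=Y_t(d',m')$, these suppositions are Assumptions~\ref{a1}--\ref{a3}.

\paragraph{Orthogonality.}
Let $\eta^1$ be a candidate nuisance vector whose propensity scores are positive wherever the true ones are. A superscript $r\in[0,1]$ denotes evaluation at $\eta^r=\eta^0+r(\eta^1-\eta^0)$. As in HO, the constant $P$ is held fixed. An expression $S$ identifies $\theta$ and is Neyman orthogonal in this direction if $E[S^0]=\theta$ and $r\mapsto E[S^r]$ has derivative zero at $r=0$. We write both properties as
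\[
E[S^r]=\theta+o(r),
\]
with the understanding that the remainder is zero at $r=0$.

For any function $f$ of the nuisance vector, let $\bar f=|f^0|+|f^1|$. We call the candidate \emph{admissible} if
\[
\widetilde C=I|V_1|+\bar\alpha\,(|V|+\bar\gamma)
\]
has finite mean. This says that the products in the first line of \eqref{eq:C} are integrable whether their factors take true or candidate values. It imposes no lower bound on propensity scores. For instance, with bounded outcomes and regressions and with candidate propensity scores in $(0,1]$, every direction is covered: replacing $\eta^1$ by $\eta^{1/2}$ only rescales $r$, and it makes $E[\bar\alpha\mid Z]$ bounded.

\begin{proposition}\label{p1}
Let Assumptions~\ref{a1}--\ref{a4} hold. In design \eqref{eq:design1}, every admissible candidate satisfies
\[
E[\alpha^r(Y_T-\gamma^r)]/P=\Delta+o(r).
\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:rc}.

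\section{Natural direct and indirect effects in repeated cross sections}\label{sec:nat}

Let $d\neq d'$. The natural direct effect on the treated is $E[Y_1\mid D=d,T=1]-\theta_d$ and the natural indirect effect is $\theta_d-\theta_{d'}$, where
\[
\theta_{e}=E[Y_1(d',M(e))\mid D=d,T=1],\qquad e\in\{d,d'\}.
\]
For $\theta_d$, we move the mediator from the groups into the conditioning variables:
\begin{equation}\label{eq:design2}
G_1=\{D=d\},\quad G_0=\{D=d'\},\quad Z=(M,X),\quad V_t=Y_t.
\end{equation}
With $V_t^*=Y_t(d',M)$, the conditions for \eqref{eq:id} at $M=m$ are Assumptions~\ref{a1}--\ref{a3} with $m'=m$.

\begin{proposition}\label{p2}
Let Assumptions~\ref{a1}--\ref{a4} hold with $m'=m$ for every $m$ in the support of $M$ given $D=d,T=1$. In design \eqref{eq:design2}, every admissible candidate satisfies $E[C^r]/P=\theta_d+o(r)$.
\end{proposition}

For $\theta_{d'}$, we drop the mediator altogether:
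\begin{equation}\label{eq:design3}
G_1=\{D=d\},\quad G_0=\{D=d'\},\quad Z=X,\quad V_t=Y_t.
\end{equation}
Write $Y_t^*=Y_t(d',M(d'))$. As in HO's derivations for this parameter, Assumptions~\ref{a2} and~\ref{a3} are now imposed \emph{at the treatment level}. That is, $E[Y_0-Y_0^*\mid D=d,X]=0$, and overlap holds almost surely in design \eqref{eq:design3}. The remaining condition for \eqref{eq:id}, with $V_t^*=Y_t^*$, is the following.

\begin{assumption}\label{a5}{\bf (Parallel trends across treatment groups):}\\
$E[Y_1^*-Y_0^*\mid D=d,X]=E[Y_1^*-Y_0^*\mid D=d',X]$.
\end{assumption}

\begin{proposition}\label{p3}
Let Assumptions~\ref{a2} and~\ref{a3} hold at the treatment level, together with Assumptions~\ref{a4} and~\ref{a5}. In design \eqref{eq:design3}, every admissible candidate satisfies $E[C^r]/P=\theta_{d'}+o(r)$.
\end{proposition}

HO's second route to $\theta_{d'}$ uses a pre-treatment mediator $M_0=M_0(D)$, observed when $T=0$. Put $M_1=M$ and $M_1(d')=M(d')$. Let $\mathcal M$ be a finite or countable set containing the support of $M(d')$ in the target population. All sums below run over $\mathcal M$, and the assumptions apply to every summand.

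\begin{assumption}\label{a6}{\bf (Parallel trends in the mediator distribution):}\\
Given $X$, the mean of $\ind{M_1(d')=m}-\ind{M_0(d')=m}$ is the same for $D=d$ and $D=d'$.
\end{assumption}

\begin{assumption}\label{a7}{\bf (No anticipation in the mediator):}\\
$M_0(d')=M_0$ on $\{D=d\}$.
\end{assumption}

\begin{assumption}\label{a8}{\bf (Parallel trends within potential mediator strata):}\\
Given $X$ and $M(d')=m$, the mean of $Y_1(d',m)-Y_0(d',m)$ is the same for $D=d$ and $D=d'$.
\end{assumption}

Common support must here also hold \emph{within strata}: wherever $\Pr(D=d,M(d')=m,T=1\mid X)>0$, we need $\Pr(D=d',M=m,T=t\mid X)>0$ for $t=0,1$. HO's expression divides by these last probabilities.

We use three kinds of design, all with $G_1=\{D=d\}$ and $Z=X$, and hence with the same $I$. Regressions of outcomes that are identically zero in a group are fixed at zero.
\begin{center}
\begin{tabular}{cccc}
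\toprule
$G_0$ & $V_t$ & name of $C$ & name of $c$\\
\midrule
$\{D=d'\}$ & $Y_t\ind{D=d}$ & $L$ & $\ell$\\
$\{D=d',M=m\}$ & $Y_t\ind{D=d'}$ & $A_m$ & $a_m$\\
$\{D=d'\}$ & $\ind{M_t=m}$ & $B_m$ & $b_m$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\ell^0=E[Y_0\mid D=d,X]$ and $a_m^0=E[Y_1-Y_0\mid D=d',M=m,X]$. Under Assumptions~\ref{a6} and~\ref{a7}, equation \eqref{eq:id} with $V_t^*=\ind{M_t(d')=m}$ gives $b_m^0=\Pr(M(d')=m\mid D=d,X)$. Splitting $Y_1^*$ into baseline and trend, and conditioning the trend on $M(d')$, we obtain from Assumptions~\ref{a2} and~\ref{a8} that
\begin{equation}\label{eq:id2}
\theta_{d'}=E\Big[I\Big(\ell^0+\sum_m a_m^0b_m^0\Big)\Big]\Big/P.
\end{equation}
The corresponding DR expression is $H/P$, where
\begin{align}\label{eq:H}
H&=L+\sum_m\big(b_mA_m+a_mB_m-Ia_mb_m\big)\\
&=I\Big(\ell+\sum_m a_mb_m\Big)+(L-I\ell)+\sum_m b_m(A_m-Ia_m)+\sum_m a_m(B_m-Ib_m).\notag
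\end{align}
Each difference $C-Ic$ is written out in the second line of \eqref{eq:C}. Substituting it shows that the four terms in the second line of \eqref{eq:H}, divided by $P$, are the four terms of HO's Proposition~4, in the same order. A candidate is admissible for $H$ if $\widetilde L+\sum_m(\bar b_m\widetilde A_m+\bar a_m\widetilde B_m)$ has finite mean.

\begin{proposition}\label{p4}
Let Assumptions~\ref{a2} and~\ref{a3} hold at the treatment level, together with common support within strata and Assumptions~\ref{a4} and~\ref{a6}--\ref{a8}. Every admissible candidate satisfies $E[H^r]/P=\theta_{d'}+o(r)$.
\end{proposition}

\noindent Propositions~\ref{p2}--\ref{p4} are proved in Appendix~\ref{app:rc}.

\section{Effects in panel data}\label{paneldata}\label{sec:panel}

When every unit is observed twice, $T$ is deleted from the parameters and assumptions, and a design has two cells. Put
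\[
V=V_1-V_0,\qquad I=\ind{G_1},\qquad P=E[I],\qquad \alpha=I-\ind{G_0}\frac{p_1}{p_0},\qquad c=\mu_{10}+\gamma.
\]
The nuisance functions now have true values
\[
p_g^0=\Pr(G_g\mid Z),\qquad \gamma^0=E[V\mid G_0,Z],\qquad \mu^0_{10}=E[V_0\mid G_1,Z],
\]
and overlap means that $p_1^0=0$ or $p_0^0>0$. The function $c^0$ is the same as before, so \eqref{eq:id}, \eqref{eq:idavg}, and \eqref{eq:id2} remain valid. The first line of \eqref{eq:C} becomes
\begin{equation}\label{eq:Cpanel}
C=IV_1-\alpha(V-\gamma)=I(V_0+\gamma)+\ind{G_0}\frac{p_1}{p_0}(V_1-V_0-\gamma).
\end{equation}
We define $H$ by \eqref{eq:H} and admissibility as before. Since now $L=IY_0$, we have
\[
H=IY_0+\sum_m a_mB_m+\sum_m b_m(A_m-Ia_m).
\]
Substituting \eqref{eq:Cpanel} and dividing by $P$ gives the expression in HO's Proposition~8.

In the next four statements, the hypotheses are read without $T$ and the candidate is admissible.

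\begin{proposition}\label{p5}
Under the hypotheses of Proposition~\ref{p1}, $E[\alpha^r(Y_1-Y_0-\gamma^r)]/P=\Delta+o(r)$ in design \eqref{eq:design1}.
\end{proposition}

\begin{proposition}\label{p6}
Under the hypotheses of Proposition~\ref{p2}, $E[C^r]/P=\theta_d+o(r)$ in design \eqref{eq:design2}.
\end{proposition}

\begin{proposition}\label{p7}
Under the hypotheses of Proposition~\ref{p3}, $E[C^r]/P=\theta_{d'}+o(r)$ in design \eqref{eq:design3}.
\end{proposition}

\begin{proposition}\label{p8}
Under the hypotheses of Proposition~\ref{p4}, $E[H^r]/P=\theta_{d'}+o(r)$.
\end{proposition}

\noindent The proofs are in Appendix~\ref{app:panel}.

\section{Conclusion}\label{sec:conc}

Given HO's identifying assumptions and integrability of the scores, their eight results rest on two facts. True residuals have mean zero in the comparison cells whatever the weights are, and true weights remove anything that is additive in group and period. The mediator enters only through the choice of groups, conditioning variables, and outcomes, and through one product of two DiD contrasts.

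\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs for repeated cross sections}\label{app:rc}

\paragraph{The identity.}
Fix a design and a candidate. Put $q=E[I\mid Z]$ and $h=\gamma^1-\gamma^0$. Then
\begin{align}
E[IV_1-\alpha^r(V-\gamma^0)\mid Z]&=qc^0 &&\text{for every } r,\label{eq:f1}\\
E[\alpha^0h\mid Z]&=0 &&\text{wherever overlap holds.}\label{eq:f2}
\end{align}
For \eqref{eq:f1}, the variable inside the expectation equals $c^0$ on the target cell, where $\alpha^r=1$. On each other cell, $\alpha^r$ is a function of $Z$ and $V-\gamma^0$ has conditional mean zero. For \eqref{eq:f2}, any regression functions, true or not, satisfy $E[\alpha^0\gamma\mid Z]=q(c-\mu_{10}-\mu_{01}+\mu_{00})=0$ by the definition of $c$.

Since $\gamma^r=\gamma^0+rh$, equation \eqref{eq:f1} gives
\begin{equation}\label{eq:key}
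\boxed{\,E[C^r\mid Z]=qc^0+rR^r,\qquad R^r=E[\alpha^rh\mid Z].\,}
\end{equation}
On each cell, $\alpha^r$ is a ratio of affine functions of $r$ with positive denominator, so it is continuous and monotone in $r$. There are finitely many cells, so continuity gives $R^r\to R^0$ as $r\downarrow0$. By \eqref{eq:f2}, this limit is zero wherever overlap holds. Monotonicity gives $|\alpha^r|\le\bar\alpha$, and hence $|C^r|\le\widetilde C$ and $|R^r|\le E[\widetilde C\mid Z]$. Admissibility has not been used so far. It serves only to integrate over $Z$ and sum over $m$.

\begin{proof}[Proof of Propositions~\ref{p1}--\ref{p3}]
Overlap holds almost surely, so \eqref{eq:key} and dominated convergence give $E[C^r]=E[Ic^0]+o(r)$. By \eqref{eq:idavg}, $E[Ic^0]/P$ is the required counterfactual mean. For Proposition~\ref{p1}, subtract $E[C^r]/P$ from $E[IY_1]/P=E[Y_1(d,m)\mid I=1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p4}]
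In the same way, $E[L^r]=E[I\ell^0]+o(r)$. Now fix $m$ and suppress it. Apply \eqref{eq:key} to $A$ and $B$, with remainders $R_A^r$ and $R_B^r$. Because $b^ra^0+a^rb^0-a^rb^r=a^0b^0-(a^r-a^0)(b^r-b^0)$, we obtain
\begin{align}\label{eq:prod}
&E[b^rA^r+a^rB^r-Ia^rb^r\mid X]\notag\\
&\qquad=qa^0b^0+r\big\{b^rR_A^r+a^rR_B^r-rq(a^1-a^0)(b^1-b^0)\big\}.
\end{align}
The term in braces tends to $b^0R_A^0+a^0R_B^0$. This is zero, since overlap holds for $B$ almost surely and for $A$ wherever $b^0\ne0$. Using $I\bar a\le\widetilde A$, the term in braces is bounded in absolute value by $2E[\bar b\widetilde A+\bar a\widetilde B\mid X]$. The sum of these bounds over $m$ is integrable by admissibility. Dominated convergence in $(m,X)$ therefore gives
\[
E[H^r]=E\Big[I\Big(\ell^0+\sum_m a_m^0b_m^0\Big)\Big]+o(r),
\]
and \eqref{eq:id2} completes the proof.
\end{proof}

\subsection{Proofs for panel data}\label{app:panel}

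\begin{proof}[Proof of Propositions~\ref{p5}--\ref{p8}]
Only \eqref{eq:f1} and \eqref{eq:f2} need to be checked again. The variable in \eqref{eq:f1} equals $V_0+\gamma^0$ on $G_1$, where its conditional mean is $c^0$, and it has conditional mean zero on $G_0$. Wherever overlap holds, $E[\alpha^0h\mid Z]=(q-q)h=0$. The rest of Appendix~\ref{app:rc} applies unchanged.
\end{proof}

\paragraph{Remark.}
The remainder $o(r)$ cannot be improved to $O(r^2)$ under these assumptions. Let $Z$ be uniform on $(0,1)$, let $p_0^0=Z=1-p_1^0$, and let all outcomes be zero. The candidate $p_0^1=p_1^1=1/2$, $\gamma^1=1$ is admissible, and \eqref{eq:key} gives
\[
E[C^r]=r^2\int_0^1\frac{1/2-z}{(1-r)z+r/2}\,dz\sim\frac{r^2}{2}\log\frac1r .
\]
Thus the second-order smoothness that HO mention in their appendix, which is not part of their propositions, requires more than common support. It is immediate when $\mathcal M$ is finite, outcomes and nuisance functions are bounded, and denominators are bounded away from zero. The scores are then rational functions of $r$ with bounded derivatives of each order.

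\subsection{Effects in the total population}\label{app:ate}

The same reasoning applies to HO's supplementary Propositions~A.1 and~A.2. In design \eqref{eq:design1}, suppose that all four $p^0_{gt}$ are positive wherever $\kappa^0=\Pr(T=1\mid X)$ is. HO's expression is $S/\Pr(T=1)$, where
\begin{gather*}
S=T\delta+\beta(V-\mu),\\
\delta=\sum_{g,t}(-1)^{g+t}\mu_{gt},\qquad
\beta=\kappa\sum_{g,t}(-1)^{g+t}\frac{I_{gt}}{p_{gt}},\qquad
\mu=\sum_{g,t}I_{gt}\mu_{gt}.
\end{gather*}
Since $V-\mu^0$ has conditional mean zero in every cell,
\[
E[S^r\mid X]=\kappa^0\delta^0+r\big\{\kappa^0(\delta^1-\delta^0)-E[\beta^r(\mu^1-\mu^0)\mid X]\big\}.
\]
The term in braces is continuous in $r$ and vanishes at $r=0$. If $T\bar\delta+\bar\beta(|V|+\bar\mu)$ is integrable, dominated convergence gives $E[S^r]/\Pr(T=1)=E[\delta^0\mid T=1]+o(r)$. For panel data, replace $T$ and $\kappa$ by $1$, and use the two cells $G_1$ and $G_0$, with signs $+$ and $-$ and with regressions of $V=Y_1-Y_0$.

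If Assumptions~\ref{a1}--\ref{a4} hold both as stated and with the groups exchanged, then \eqref{eq:id} shows that $\delta^0$ is the mean of $Y_1(d,m)-Y_1(d',m')$ given $X$ in each of $G_1$ and $G_0$. The expression therefore identifies the population average effect \emph{provided that} the two groups exhaust the population, or that the remaining units have the same mean effect given $X$.

HO do not state this proviso, and it cannot simply be omitted. Let $X$ be constant, let $U_1,U_2,T$ be independent fair coins, and set $D=U_1$ and $M(0)=M(1)=U_2$. Let all potential outcomes be zero except $Y_1(1,1)=\ind{U_1\ne U_2}$. For the comparison of $(1,1)$ with $(0,0)$, Assumptions~\ref{a1}--\ref{a4} hold in both directions. Every observed outcome is zero, so $S^0=0$, but the population average effect is $1/2$. Propositions~\ref{p1}--\ref{p8} concern the treated and are unaffected.

\begin{thebibliography}{99}

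\bibitem[Abadie(2005)]{Abadie}
Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{The Review of Economic Studies}, 72, 1--19.

\bibitem[Arkhangelsky and Imbens(2019)]{AI}
Arkhangelsky, D., and Imbens, G. W. (2019). Doubly robust identification for causal panel data models. arXiv:1909.09412.

\bibitem[Chang(2020)]{Chang}
Chang, N.-C. (2020). Double/debiased machine learning for difference-in-differences models. \emph{The Econometrics Journal}, 23, 177--191.

\bibitem[Chernozhukov et~al.(2018)]{DML}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Chernozhukov et~al.(2021)]{Riesz}
Chernozhukov, V., Newey, W. K., Quintas-Martinez, V., and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

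\bibitem[Deng et~al.(2026)]{Deng}
Deng, Y., Wei, H., and Ouyang, Z. (2026). Difference-in-differences with a mediator. arXiv:2604.24049.

\bibitem[Huber and Oberh\"ansli(2026)]{HO}
Huber, M., and Oberh\"ansli, S. (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877.

\bibitem[Kennedy(2022)]{Kennedy}
Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: A review. arXiv:2203.06469.

\bibitem[Lipkovitz(2026)]{Lip}
Lipkovitz, R. (2026). Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778.

\bibitem[Lu et~al.(2019)]{LNW}
Lu, C., Nie, X., and Wager, S. (2019). Robust nonparametric difference-in-differences estimation. arXiv:1905.11622.

\bibitem[Nie et~al.(2026)]{NLR}
Nie, J., Ling, C., and Ran, M. (2026). Semiparametric inference for functional difference-in-differences. arXiv:2605.26964.

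\bibitem[Robins et~al.(1994)]{RRZ}
Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89, 846--866.

\bibitem[Rotnitzky et~al.(2021)]{RSR}
Rotnitzky, A., Smucler, E., and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108, 231--238.

\bibitem[Sant'Anna and Xu(2023)]{SX}
Sant'Anna, P. H. C., and Xu, Q. (2023). Difference-in-differences with compositional changes. arXiv:2304.13925.

\bibitem[Sant'Anna and Zhao(2020)]{SZ}
Sant'Anna, P. H. C., and Zhao, J. (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics}, 219, 101--122.

\bibitem[Zimmert(2020)]{Zimmert}
Zimmert, M. (2020). Efficient difference-in-differences estimation with high-dimensional common trend confounding. arXiv:1809.01643.

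\end{thebibliography}
\end{document}
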